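# The Exact Cost of Dimension in Approximation by Translates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Girosi and Anzellotti showed that $G*\lambda$ can be approximated in $L_2(R^d)$ by $n$ translates of $G$ with error $\|\lambda\|_1/\sqrt n$. The constant is usually exponentially large in $d$, and we ask how much of this cost is real. We prove matching upper and lower bounds for *individual functions*, with no restriction on centers or coefficients. For Gaussian and Bessel-Macdonald kernels, $n$ translates approximate any band limited function as well as its restriction to the best set of volume $n\|G\|_1^2$, up to factors that depend only on the accuracy and the relative bandwidth. Radial functions obey a similar law, with constants independent of both dimension and kernel. For Gaussian translates this gives the exact exponential growth in $d$. For example, a Gaussian twice as wide as $G$ needs $(1.666\ldots+o(1))^d$ translates. We also show that $\|\lambda\|_1$ is the best constant in the $1/\sqrt n$ law, up to a factor of order $d\log d$, for every positive $\lambda$ supported in a ball of polynomial radius. Finally, we find the cost of arbitrarily accurate approximation for every symmetric polynomial of degree $O(d)$ times a Gaussian.

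## 1 Introduction

Let $G$ be a real function of norm one in $L_2=L_2(R^d)$, and write $G_t(x)=G(x-t)$. We denote the $L_2$ norm by $\|\cdot\|$, and both the $L_1$ norm and the total variation of a measure by $\|\cdot\|_1$. The error of best approximation by $n$ translates, and the number of translates needed for a relative error $\varepsilon$, are

$$\sigma_n(f)=\inf_{c_j\in R,\ t_j\in R^d}\Big\|f-\sum_{j=1}^n c_jG_{t_j}\Big\|,\qquad N(f,\varepsilon)=\min\{n:\sigma_n(f)\le\varepsilon\|f\|\}.$$

From the lemma of Maurey, Jones (1992) and Barron (1993), Girosi and Anzellotti (1995) deduced that

$$\sigma_n(G*\lambda)\le\frac{\|\lambda\|_1}{\sqrt n}.\tag{1}$$

They warned that the curse of dimensionality has only moved into the hypothesis on the function. They also asked whether the functions covered include those one meets in practice.

A simple example shows what is at stake. Let $G$ be a Gaussian and $f$ a normalized Gaussian twice as wide. Then $\|\lambda\|_1^2=2^d$, so (1) says nothing until $n>2^d$. But (1) can be proved by drawing the centers at random. Carefully placed centers, with large coefficients that cancel, might do far better. To decide this one needs a lower bound for the given $f$ that loses no factor $C^d$.

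Most later work concerns rates on classes of functions in a fixed dimension (Makovoz, 1996; DeVore and Ron, 2010; Siegel and Xu, 2024), or upper bounds on the constant (Kainen, Kůrková and Sanguineti, 2009). The example above is equivalent to Gaussian integration in the reproducing kernel space of a Gaussian. For that problem Kuo, Sloan and Woźniakowski (2017) and Karvonen, Oates and Girolami (2021) give bounds that do not determine the growth in $d$. Lower bounds that grow quickly with $d$, without matching exponents, are also known in quantum optics (Cottier and Chabaud, 2026; Wei et al., 2026).

The closest work is that of Vybíral (2020), Hinrichs, Krieg, Novak and Vybíral (2021), and Krieg and Vybíral (2023). They obtain lower bounds for quadrature from an inequality for Schur products, and some of their bounds for periodic problems are exact. Their inequality is our starting point. For equal weights, Cohn and de Courcy-Ireland (2018) showed that random configurations can be asymptotically optimal for Gaussian energy in high dimension.

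This paper determines the cost of dimension for several large classes of targets. To our knowledge no matching bounds were known for them, even in the example above. Section 2 shows that two operations on a sum of $n$ translates, blurring its coefficients and moving its centers onto one line, each cost at most a factor $\sqrt n$. Section 3 turns this into converses of (1) for band limited functions, radial functions and positive mixtures. Section 4 evaluates the results for the two kernels of Girosi and Anzellotti. Section 5 discusses ridge functions, and a class of targets for which random sampling is not optimal. Two computations are left to the appendices.

## 2 A Trace Lemma

The comparison of the two outer terms below is the inequality of Vybíral (2020). For positive coefficients it goes back to Welch (1974) and Sidelnikov (1974). We will also need the middle term.

**Lemma 2.1** *Let $u_1,\dots,u_n$ be unit vectors in a real Hilbert space, let $c_j\in R$, and let $\eta_i$ be the nonzero eigenvalues of $A=\sum_jc_j\,u_j\otimes u_j$. Then*

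$$\Big(\sum_jc_j\Big)^2\le\Big(\sum_i|\eta_i|\Big)^2\le n\sum_{i,j}c_ic_j\langle u_i,u_j\rangle^2 .$$

**Proof:** The first sum is $\operatorname{tr}A$, the last is $\operatorname{tr}A^2$, and $A$ has rank at most $n$. □

We call $G$ *admissible* if it is radial and

$$\langle G_t,G_s\rangle=\int_0^\infty e^{-a|t-s|^2/2}\,d\rho(a)\tag{2}$$

for a probability measure $\rho$ on $(0,\infty)$. This is Schoenberg's (1938) form for radial kernels that are positive definite in every dimension. For a finitely supported signed measure $\nu$ we then have

$$\|G*\nu\|^2=\int\mathcal E_a(\nu)\,d\rho(a),\qquad \mathcal E_a(\nu)=\iint e^{-a|t-s|^2/2}\,d\nu(t)\,d\nu(s).$$

Let $\gamma_a(x)=(a/\pi)^{d/2}e^{-a|x|^2}$, whose Fourier transform is $e^{-|\xi|^2/4a}$. Fix $a_0>0$ with $\rho([a_0,\infty))\ge\frac12$, and put $\gamma=\gamma_{a_0}$.

**Lemma 2.2 (Blurring)** *If $\nu$ has at most $n$ atoms, then*

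$$\int\|\gamma_a*\nu\|_1^2\,d\rho(a)\le n\|G*\nu\|^2,\qquad\text{and}\qquad\|\gamma*\nu\|_1\le\sqrt{2n}\,\|G*\nu\| .$$

**Proof:** Write $\nu=\sum c_j\delta_{t_j}$ and $u_j(x)=\gamma_a(x-t_j)^{1/2}$. These are unit vectors of $L_2$ with $\langle u_i,u_j\rangle^2=e^{-a|t_i-t_j|^2/2}$. Diagonalizing $A$ gives

$$\sum_jc_ju_j(x)u_j(y)=\sum_i\eta_ie_i(x)e_i(y),$$

where the $e_i$ are continuous and orthonormal. At $y=x$ the left side is $\gamma_a*\nu$. Hence $\|\gamma_a*\nu\|_1^2\le(\sum|\eta_i|)^2\le n\mathcal E_a(\nu)$, and we integrate in $a$.

For $a\ge a_0$, the function $\gamma$ is the convolution of $\gamma_a$ with a probability measure. So $\|\gamma*\nu\|_1\le\|\gamma_a*\nu\|_1$, which gives the second inequality. □

The first inequality is sharp for every $n$ and $d$, as equal masses placed far apart show.

Now fix a unit vector $e$. Let $\nu^\sharp$ be obtained from $\nu$ by moving the mass at each point $t$ to the points $\pm|t|e$, half to each.

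**Lemma 2.3 (Aligning)** *If the atoms of $\nu$ lie on $n$ lines through the origin, then $\|G*\nu^\sharp\|\le\sqrt n\,\|G*\nu\|$.*

**Proof:** Let the lines have unit directions $\theta_i$. Write $\nu=\sum\nu_i$, where $\nu_i$ is carried by the points $r\theta_i$, $r\in R$. Put $m_{ij}=\int r^je^{-ar^2/2}d\nu_i$. Expanding $e^{a\,t\cdot s}$ gives

$$\mathcal E_a(\nu)=\sum_{j\ge0}\frac{a^j}{j!}\sum_{i,i'}m_{ij}m_{i'j}(\theta_i\cdot\theta_{i'})^j,\qquad \mathcal E_a(\nu^\sharp)=\sum_{j\text{ even}}\frac{a^j}{j!}\Big(\sum_im_{ij}\Big)^2 .$$

Each inner sum on the left is the squared norm of a tensor, so it is nonnegative. For even $j$ it is at least $\frac1n(\sum_im_{ij})^2$, by lemma 2.1 with $u_i=\theta_i^{\otimes j/2}$. Now integrate in $a$. □

## 3 Two-Sided Bounds for an Admissible Kernel

Throughout this section $G$ is admissible. We begin with band limited functions, for which no symmetry is assumed. Let

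$$\tau(f,V)=\inf\{\|f-f1_A\|:\ \operatorname{vol}A\le V\}$$

be the error made by restricting $f$ to the best set of volume $V$.

**Theorem 3.1** *Suppose that $G/\|G\|_1$ is an infinitely divisible probability density, and put $v=\|G\|_1^2$. Let $\|f\|=1$, and let $L\ge1$ be an integer such that*

$$|\xi|^2\le a_0L\quad\text{and}\quad\hat G(\xi)\ge e^{-L/4}\hat G(0)\qquad\text{on the support of }\hat f .$$

*For $0<\varepsilon<1$ put $M=16\cdot64^L\varepsilon^{-6}$. Then, for all $n\ge1$,*

$$\tau(f,Mnv)-2\varepsilon\ \le\ \sigma_n(f)\ \le\ \tau(f,nv/M)+2\varepsilon .$$

**Proof:** Let $B=4\cdot8^L\varepsilon^{-2}$, so that $M=B^2/\varepsilon^2$. Let $\chi$ be either $\hat\gamma$ or $\hat G/\sqrt v$. Lemma A.1 provides a measure $\mu$ with $\|\mu\|_1\le B$, such that $0\le\chi\hat\mu\le1$ everywhere and $\chi\hat\mu\ge1-\varepsilon$ on the support of $\hat f$. If $W$ is the operator with multiplier $\chi\hat\mu$, then

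$$\|f-Wh\|\le\varepsilon+\|f-h\|\qquad\text{for all }h\in L_2 .\tag{3}$$

For the lower bound take $\chi=\hat\gamma$. Let $S=G*\nu$ be the orthogonal projection of $f$ on the span of any $n$ translates, so that $\|S\|\le1$. The function $u=WS=G*\mu*\gamma*\nu$ satisfies $\|u\|_1\le B\sqrt{2nv}$, by lemma 2.2.

Let $A$ be a set of volume $V=Mnv$ on which $|u|$ is largest, and put $p=\int_A|u|$. Then $|u|\le p/V$ outside $A$, so

$$\tau(u,V)^2\le\frac pV(\|u\|_1-p)\le\frac{\|u\|_1^2}{4V}\le\varepsilon^2 .$$

Since $\tau(\cdot,V)$ is 1-Lipschitz, (3) gives $\tau(f,V)\le\|f-S\|+2\varepsilon$.

For the upper bound take $\chi=\hat G/\sqrt v$ and $h=f1_A$, where $\operatorname{vol}A\le nv/M$. Then $\|h\|_1\le\sqrt{nv/M}$. Moreover $Wh=G*\lambda$ with $\lambda=\mu*h/\sqrt v$, so $\|\lambda\|_1\le\varepsilon\sqrt n$. The claim follows from (1) and (3). □

Thus each translate covers a volume $v$, and no arrangement does essentially better. The factor $M$ is $e^{o(d)}$ as long as $L$ and $\log(1/\varepsilon)$ are $o(d)$.

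For radial functions the restriction on the bandwidth can be removed, provided one samples whole lines instead of single translates. Let $\ell_n(f)\le\sigma_n(f)$ be the best error attainable with any finite number of centers lying on $n$ lines through the origin. Let $P_\theta$ be the orthogonal projection on the closed span of $\{G_{r\theta}:r\in R\}$. Define

$$T=\mathbb E\,P_\theta ,$$

with $\theta$ uniform on the unit sphere. The operator $T$ preserves radial functions and satisfies $0\le T\le1$. Using its spectral projections, put

$$\tau_{\rm rad}(f,V)=\|1_{[0,1/V)}(T)f\| .$$

**Theorem 3.2** *For every radial $f$ with $\|f\|=1$, every $n\ge1$ and every $\varepsilon>0$,*

$$\tau_{\rm rad}(f,n/\varepsilon^2)-\varepsilon\ \le\ \ell_n(f)\ \le\ \tau_{\rm rad}(f,\varepsilon^2n)+\varepsilon .$$

**Proof:** Let $f_0=1_{[0,1/V)}(T)f$. This function is radial, so $\langle f_0,G_t\rangle$ depends only on $|t|$, and

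$$\|P_ef_0\|^2=\langle f_0,Tf_0\rangle\le\|f_0\|^2/V .$$

Let $S=G*\nu$ be the projection of $f$ on the span of finitely many translates with centers on $n$ lines. By lemma 2.3,

$$\langle f_0,S\rangle=\langle P_ef_0,G*\nu^\sharp\rangle\le\sqrt{n/V}\,\|f_0\| .$$

Since $\langle f_0,f\rangle=\|f_0\|^2$, we get $\|f-S\|\ge\|f_0\|-\sqrt{n/V}$. Taking $V=n/\varepsilon^2$ proves the lower bound.

For the upper bound let $h=T^{-1}(f-f_0)$, and draw $\theta_1,\dots,\theta_n$ independently. The average $\frac1n\sum P_{\theta_i}h$ has mean $f-f_0$ and variance at most $\langle h,Th\rangle/n\le V/n$. Take $V=\varepsilon^2n$. □

Neither the dimension nor the kernel appears in the constants. In section 4 we compute $T$ and count the translates needed on each line.

The last result of this section concerns (1) itself, for an arbitrary positive mixture.

**Theorem 3.3** *Let $f=G*\lambda$, where $\lambda\ge0$ is supported in a ball of radius $r$, and suppose that $\|G_t-G_s\|\le D|t-s|$. Then, with an absolute constant $c>0$,*

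$$\frac{c\,\|\lambda\|_1}{d\log(2+dDr)}\ \le\ \sup_{n\ge0}\sqrt{n+1}\,\sigma_n(f)\ \le\ \sqrt2\,\|\lambda\|_1 .$$

**Proof:** The upper bound follows from (1). Put $A_j=2^{j/2}\sigma_{2^j-1}(f)$.

We first bound $A_j$ for large $j$, by the method of Makovoz (1996). Cover the support of $\lambda$ by $q$ balls of radius $3rq^{-1/d}$, and let $z(t)$ be the center nearest to $t$. Write

$$f=\int G_{z(t)}\,d\lambda+\int(G_t-G_{z(t)})\,d\lambda ,$$

and sample $q$ terms from the second integral. This gives $\sigma_{2q}(f)\le3Dr\|\lambda\|_1q^{-1/2-1/d}$. Hence

$$A_j\le24Dr\|\lambda\|_12^{-j/d}\qquad(j\ge2).\tag{4}$$

Next take $\nu_0=0$, and measures $\nu_j$ with fewer than $2^j$ atoms such that $\|f-G*\nu_j\|\le\sigma_{2^j-1}(f)+\eta4^{-j}$. The difference $\nu_{j+1}-\nu_j$ has at most $3\cdot2^j$ atoms, so lemma 2.2 gives

$$\|\gamma*(\nu_{j+1}-\nu_j)\|_1\le5(A_j+\eta2^{-j}).$$

Therefore $\gamma*\nu_j$ converges in $L_1$ to a function $u$ with $G*u=G*\gamma*\lambda$. By (2), $\hat G\ne0$ almost everywhere, so $u=\gamma*\lambda$. Letting $\eta\to0$ and using $\lambda\ge0$, we obtain

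$$\|\lambda\|_1=\|\gamma*\lambda\|_1\le5\sum_{j\ge0}A_j .$$

By (4), for a large absolute constant $C$, the terms with $j>Cd\log(2+dDr)$ contribute at most $\|\lambda\|_1/2$ to the right side. One of the remaining terms is then as large as claimed. □

## 4 Two Families of Kernels

We now assume $d\ge2$, and use the increasing concave function

$$g(y)=(1+y)\log(1+y)-y\log y .$$

### 4.1 Gaussian Translates

Let $G(x)=(2/\pi)^{d/4}e^{-|x|^2}$. Then $\rho=\delta_1$ and $v=(2\pi)^{d/2}$. Theorem 3.1 applies to functions with spectrum in $|\xi|\le\Omega$, with $L=\lceil\Omega^2\rceil$. It therefore determines the number of translates up to $e^{o(d)}$ whenever $\Omega=o(\sqrt d)$.

This number is always large. Lemma 2.2 here says that $\|S\|_1\le\sqrt{nv}\,\|S\|$ for every sum $S$ of $n$ translates. If $f$ has norm one and bandwidth $\Omega$, then $\|f\|_\infty^2\le(2\pi)^{-d}(2\pi e\Omega^2/d)^{d/2}$. From $\langle f,S\rangle\le\|f\|_\infty\|S\|_1$ we obtain

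$$\sigma_n(f)^2\ge1-n\,(e\Omega^2/d)^{d/2}.$$

So at fixed bandwidth, *every* nonzero function in the band limited example of Girosi and Anzellotti needs more than exponentially many translates.

To treat radial functions we use Bargmann's (1961) unitary identification of $L_2$ with the sum of the spaces of symmetric tensors:

$$G_t\ \longleftrightarrow\ e^{-|t|^2/2}\bigoplus_{j\ge0}\frac{t^{\otimes j}}{\sqrt{j!}} .\tag{5}$$

Tensors of order $j$ correspond to Hermite functions of degree $j$. These form the eigenspace of $\mathcal N=|x|^2-\frac14\Delta-\frac d2$ with eigenvalue $j$. Taking finite differences of $r\mapsto e^{r^2/2}G_{r\theta}$ at $r=0$, we see that

$$\text{any linear combination of }\theta^{\otimes0},\dots,\theta^{\otimes J}\text{ is a limit of sums of }J+1\text{ translates.}\tag{6}$$

The rotation invariant tensors are the multiples of $U_k=\mathbb E\,\theta^{\otimes2k}$. For every unit vector $\theta$,

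$$\langle U_k,\theta^{\otimes2k}\rangle=\|U_k\|^2=\frac1{N_k},\qquad N_k=\prod_{j<k}\frac{d+2j}{1+2j}.$$

Stirling's formula gives

$$\log N_k=\tfrac d2\,g(2k/d)+O(\log(d+k)).\tag{7}$$

The tensor $\sqrt{N_k}\,U_k$ corresponds to a unit multiple $\psi_k$ of the Laguerre function $L_k^{d/2-1}(2|x|^2)e^{-|x|^2}$. The $\psi_k$ form an orthonormal basis of the radial functions, and $T\psi_k=\psi_k/N_k$.

Regard $U_k$ as an operator on tensors of order $k$. It is positive and has trace one. Let $w_k(n)$ be the sum of its $n$ largest eigenvalues. By the Cauchy-Schwarz inequality, $w_k(n)\le\sqrt{n/N_k}$.

**Theorem 4.1** *Let $f=\sum b_k\psi_k$ be any radial function in $L_2$, let $n\ge1$, and let $K$ be the largest integer with $N_K\le n$. Then*

$$\sigma_{(2K+1)n}(f)^2\le\sum_kb_k^2\min\Big(1,\frac{N_k}n\Big),\qquad \sigma_n(f)^2\ge\sum_kb_k^2\Big(\frac{1-w_k(n)}{1+\sqrt{n/N_k}}\Big)^2 .$$

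**Proof:** Average $n$ independent copies of $\sum_{k\le K}b_k\sqrt{N_k}\,\theta^{\otimes2k}$. The mean is $\sum_{k\le K}b_k\psi_k$ and the variance is at most $\frac1n\sum_{k\le K}b_k^2N_k$. Together with (6), this proves the first inequality.

The component of order $2k$ of a sum of $n$ translates has the form $A=\sum_{j\le n}c_j\theta_j^{\otimes2k}$. For any such $A$ put $\delta=\|A-U_k\|$, and let $P$ be the orthogonal projection on the range of $A$, viewed as an operator. Then

$$\operatorname{tr}A=\sum c_j=N_k\langle A,U_k\rangle\ge1-\sqrt{N_k}\,\delta .$$

On the other hand,

$$\operatorname{tr}A=\operatorname{tr}P(A-U_k)+\operatorname{tr}PU_k\le\sqrt n\,\delta+w_k(n).$$

Hence $\delta\ge(1-w_k(n))/(\sqrt n+\sqrt{N_k})$. Rescale by $b_k\sqrt{N_k}$ and add the squares over the orthogonal components. □

If $\log n=O(d)$ then $K=O(d)$ by (7), and we obtain the following law.

**Corollary 4.1** *Let $f_d$ be radial functions of norm one. Suppose that $2k/d\to y$ in probability under the weights $b_k^2$, as happens when $\|(\mathcal N-yd)f_d\|=o(d)$. Then, for every fixed $\varepsilon\in(0,1)$,*

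$$\log N(f_d,\varepsilon)=\tfrac d2\,g(y)+o(d).$$

The Hermite functions of degree at most $yd$ span a space of dimension $e^{dg(y)+o(d)}$. So a radial target needs the square root of this dimension.

We can now settle the example of the introduction, including the decay of the error beyond the threshold.

**Theorem 4.2** *Fix $s>1$, and let $f$ be the unit multiple of $e^{-|x|^2/s^2}$ or of $e^{-s^2|x|^2}$. Put $\kappa=(s^2-1)/(s^2+1)$ and*

$$R_0=\tfrac12\,g\Big(\frac{(s-1/s)^2}4\Big),\qquad R_1=\tfrac12\,g\Big(\frac{s^2-1}2\Big),\qquad R_2=g\Big(\frac{s-1}2\Big).$$

*Then $R_0<R_1<R_2$. Let $d\to\infty$ and $\frac1d\log n\to R$.*

1. *If $R<R_0$, then $\sigma_n(f)\to1$.*
2. *If $R_0<R\le R_1$, and $y$ is defined by $R=\frac12g(y)$, then*
$$-\tfrac1d\log\sigma_n(f)^2\ \to\ -\tfrac12\log(1-\kappa^2)-y\log\kappa-R\ >\ 0 .$$
3. *If $R_1\le R<R_2$, then $\sigma_n(f)^2=e^{o(d)}\,s^d/n$.*

**Proof:** A Gaussian integral gives

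$$e^{|t|^2/2}\langle f,G_t\rangle=(1-\kappa^2)^{d/4}e^{\pm\kappa|t|^2/2}.$$

By (5) the left side also equals $\sum_kb_k|t|^{2k}/\sqrt{N_k(2k)!}$. Hence

$$b_k^2=(1-\kappa^2)^{d/2}\binom{d/2+k-1}k\kappa^{2k}.\tag{8}$$

This is a negative binomial distribution with mean $y_0d/2$ and variance $O(d)$, where $y_0=(s-1/s)^2/4$. The first claim follows from corollary 4.1.

Put $I(z)=-\log(1-\kappa^2)-2z\log\kappa-g(z)$. Then

$$\log b_k^2=-\tfrac d2I(2k/d)+O(\log(d+k)).$$

The strictly convex function $I$ has minimum $0$ at $y_0$. The strictly convex function $I-g$ has minimum $-2\log s$ at $y_1=(s^2-1)/2>y_0$.

Apply the upper bound of theorem 4.1 with $n/O(d)$ samples. Since $I$ grows linearly at infinity, the largest term determines the exponent of the sum. Thus

$$\liminf\Big(-\tfrac1d\log\sigma_n^2\Big)\ge\min_{z\ge0}\Big[\tfrac12I(z)+\big(R-\tfrac12g(z)\big)_+\Big].$$

In case 2 the minimum is $I(y)/2$, attained at $z=y$. In case 3 it is $R-\log s$, attained at $z=y_1$.

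For the reverse inequality keep a single term of the lower bound in theorem 4.1. In case 2 take $k=\lceil zd/2\rceil$ with $z>y$, so that $n/N_k\to0$, and then let $z$ decrease to $y$. In case 3 take $k=\lceil y_1d/2\rceil$. Then $k/d\to x(1+x)$ with $x=(s-1)/2$, so $w_k(n)\to0$ by lemma B.1.

It remains to check that $R_1<R_2$, that is, $\frac12g(2x(1+x))<g(x)$. Both sides vanish at $x=0$. With $u=1/(1+2x)$ their derivatives are $2u^{-1}\operatorname{artanh}(u^2)$ and $2\operatorname{artanh}u$. The power series show that the first is smaller. □

For the wider Gaussian $\|\lambda\|_1^2=s^d$. The bound (1) is therefore exponentially too weak below $R_1$, and is exact in the exponent between $R_1$ and $R_2$. For $s=2$,

$$e^{R_0}=1.666\ldots,\qquad e^{R_1}=2.319\ldots,\qquad e^{R_2}=2.598\ldots$$

A curved exponent followed by a straight segment is familiar from channel coding (Gallager, 1965).

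The threshold extends to Gaussians of any shape.

**Corollary 4.2** *Let $f(x)=\exp(-\sum x_i^2/s_i^2)$, with all $s_i$ in a fixed compact subset of $(0,\infty)$. Put $y_i=(s_i-1/s_i)^2/4$. For fixed $\varepsilon\in(0,1)$,*

$$\log N(f,\varepsilon)=\frac12\sum_{i=1}^dg(y_i)+o(d).$$

**Proof:** Round the $s_i$ to multiples of $d^{-2/3}$. This changes $f/\|f\|$ by $O(d^{-1/6})$ and the sum by $o(d)$. The coordinates now fall into $q=O(d^{2/3})$ blocks of equal width. Let $d_j$ be the size of block $j$ and $z_j$ its value of $y_i$.

Expand $f/\|f\|$ in the products $\psi_{k_1}\otimes\dots\otimes\psi_{k_q}$. The proof of theorem 4.1 applies with the tensors $\theta_1^{\otimes2k_1}\otimes\dots\otimes\theta_q^{\otimes2k_q}$, and with $\prod_jN_{k_j}$ in place of $N_k$, each factor being computed in dimension $d_j$.

By (8) the $k_j$ are independent, with mean $z_jd_j/2$ and variance $O(d_j)$. With probability tending to one they are all at most $Cd$. So each sample costs $(2Cd+1)^q=e^{o(d)}$ translates.

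Finally, $\mathbb E\sum_j|2k_j-z_jd_j|=O(\sqrt{qd})=o(d)$. We have $|g(u)-g(u')|\le g(|u-u'|)$, so (7) and Jensen's inequality give

$$\sum_j\log N_{k_j}=\tfrac12\sum_jd_jg(z_j)+o(d)$$

in probability. □

### 4.2 Bessel-Macdonald Translates

Let $G=G^{(m)}$ have norm one and Fourier transform proportional to $(1+|\xi|^2)^{-m/2}$, with $\alpha=m-d/2>0$. From the identity $\Gamma(m)(1+|\xi|^2)^{-m}=\int_0^\infty u^{m-1}e^{-u-u|\xi|^2}du$ we get

$$\langle G_t,G_0\rangle=\mathbb E\,e^{-|t|^2/4Z},$$

where $Z$ is a Gamma variable of shape $\alpha$. So $G$ is admissible, and Markov's inequality allows $a_0=1/(4\alpha)$. We draw two conclusions.

1. The density $G/\|G\|_1$ is infinitely divisible. Theorem 3.1 applies to every function with spectrum in $|\xi|\le\Omega$, with
$$L=\lceil4m\Omega^2\rceil,\qquad v=(4\pi)^{d/2}\,\Gamma(m)/\Gamma(m-d/2).$$

2. Orthonormalize $G^{(m)},G^{(m-2)},\dots,G^{(m-2K)}$ in this order, where $2K<\alpha$. The resulting functions are eigenfunctions of $T$ with eigenvalues $1/N_{k,m}$, where
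$$N_{k,m}=\prod_{j<k}\frac{(d+2j)(2m-d-1-2j)}{(1+2j)(2m-2-2j)} .$$
For targets in their span, the upper bound of theorem 3.2 holds with $\sigma_{(2K+1)n}$ in place of $\ell_n$.

To prove the second statement, map $f$ isometrically to $\hat f/\hat G$ in the $L_2$ space of the probability measure $(2\pi)^{-d}|\hat G|^2d\xi$. Translates become exponentials, and $P_\theta$ becomes conditional expectation given $\theta\cdot\xi$. Under this measure

$$1+|\xi|^2=(1+(\theta\cdot\xi)^2)(1+|Y|^2),$$

where $Y\in R^{d-1}$ is independent of $\theta\cdot\xi$ and has density proportional to $(1+|Y|^2)^{-m}$.

Consequently $T$ maps $(1+|\xi|^2)^k$ to a polynomial of degree $k$ in $|\xi|^2$. Its leading coefficient is $\mathbb E(1+|Y|^2)^k/N_k$, which equals $1/N_{k,m}$ by a Beta integral. In the orthonormalized basis $T$ is thus triangular and self-adjoint, hence diagonal.

On each line the approximant is a polynomial of degree at most $2K$ in $\theta\cdot\xi$. By finite differences and dominated convergence, it is a limit of sums of $2K+1$ exponentials.

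## 5 Other Schemes and Other Targets

The map $f\mapsto\hat f/\hat G$ is available for every admissible kernel. It turns $\ell_n$ into the error of approximation by $n$ ridge functions with arbitrary profiles, the input distribution being a scale mixture of Gaussians. Theorem 3.2 therefore also determines the cost of projection pursuit for radial targets. Its lower bound holds for all networks with one hidden layer, whatever their activation and weights.

On the ball, ridge approximation of radial functions was compared with polynomial approximation by Oskolkov (1997) and by Konovalov, Leviatan and Maiorov (2008), with constants depending on $d$. Eldan and Shamir (2016) gave an exponential lower bound for a particular radial target and distribution.

We return to the Gaussian $G$, and associate with $f$ the function $F(t)=e^{|t|^2/2}\langle f,G_t\rangle$. Random sampling is not optimal for every target. The unit multiple of $x_1\cdots x_dG(x)$ is a limit of sums of $2^d$ translates. But it has $F(t)=t_1\cdots t_d$, so $|\langle f,G_t\rangle|\le e^{-d/2}$. Any $G*\lambda$ within distance $\frac12$ of it therefore has $\|\lambda\|_1^2\ge e^d/4$.

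For targets of this kind an algebraic argument gives the exponent at zero error. The lower bound below is the classical one by partial derivatives (see Nisan and Wigderson, 1997). For elementary symmetric polynomials, decompositions that essentially match it were found by Lee (2016).

**Theorem 5.1** *Let $f=pG$, where $p$ is a polynomial of degree $K\ge1$ invariant under permutations of the coordinates. Then $F$ is also such a polynomial. If its partial derivatives of all orders span a space of dimension $r$, then*

$$r\le N(f,0)\le r\,d^{\,CK^{2/3}},$$

*where $C$ is an absolute constant.*

We need some terminology. The *type* of a point of $R^d$ is the partition $\beta$ of $d$ that lists the multiplicities of its coordinates. Its orbit has $\binom d\beta=d!/\prod\beta_i!$ elements. A *Specht polynomial* of shape $\beta$ is obtained by filling the diagram of $\beta$ with the variables and multiplying the Vandermonde determinants of the columns. These polynomials have degree $\sum(i-1)\beta_i$, and they span an irreducible representation $S^\beta$ of the symmetric group.

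We use a theorem of Haiman and Woo, in the form proved by Murai, Ohsugi and Yanagawa (2022). *If a set $\mathcal F$ of partitions of $d$ is closed downward in the dominance order, then the Specht polynomials with shapes in $\mathcal F$ generate the ideal of all polynomials that vanish at the points whose type is not in $\mathcal F$.*

**Proof of theorem 5.1:** For a sum of $n$ translates, $F$ is a sum of $n$ exponentials. The matrix $(\partial^{i+j}F(0))$, indexed by multi-indices $i,j$, then has rank at most $n$. This property passes to limits in $L_2$, which proves the lower bound.

Let $Q$ be the largest value of $\binom d\beta$ over the shapes having a Specht polynomial $q$ with $q(\partial)F\ne0$. Take a shape $\beta$ that attains it. The map $q\mapsto q(\partial)F$ commutes with permutations, so it is injective on $S^\beta$. Hence $\dim S^\beta\le r$. Also $\sum(i-1)\beta_i\le K$.

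Let $\beta'$ consist of the first $J=\lceil K^{1/3}\rceil$ rows of $\beta$. At most $K/J$ cells have been removed, and $\dim S^{\beta'}\le\dim S^\beta$. Frobenius' formula, with the product taken over nonempty rows, gives

$$\dim S^{\beta'}=\binom{|\beta'|}{\beta'}\prod_{i<j}\frac{\beta'_i-\beta'_j+j-i}{\beta'_i+j-i}\ \ge\ Q\,d^{-K/J}\,d^{-J^2/2}.$$

Thus $Q\le r\,d^{3K^{2/3}}$.

The set $\mathcal F=\{\beta:\binom d\beta>Q\}$ is closed downward, and its Specht polynomials annihilate $F$. Let $X$ be the set of points whose orbits have at most $Q$ elements. By the quoted theorem, the functional $q\mapsto q(\partial)F(0)$ annihilates every polynomial that vanishes on $X$.

The symmetric polynomials of degree at most $K$ form a space of dimension $H\le e^{C\sqrt K}$, by the usual bound on the number of partitions. On this space the functional is a combination of at most $H$ evaluations at points of $X$. Averaging over permutations, we find at most $HQ$ points $t_j$ such that

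$$q(\partial)F(0)=\sum_jc_jq(t_j)\qquad\text{for every polynomial }q\text{ of degree at most }K .$$

Taking $q(z)=\sum_{i\le K}(t\cdot z)^i/i!$ yields

$$F(t)=\sum_jc_j\sum_{i\le K}\frac{(t\cdot t_j)^i}{i!} .$$

By (5) and (6), $N(f,0)\le(K+1)HQ$. □

For $K=O(d)$ the two bounds agree up to $e^{o(d)}$. For instance, if $f=\psi_k$ then $\binom{d+k-1}k\le r\le2\binom{d+k}k$. The first inequality holds because $U_k$ is positive definite on symmetric tensors. The second holds because derivatives of order greater than $k$ have degree less than $k$. So when $k/d\to b>0$, a fixed accuracy costs $e^{dg(2b)/2+o(d)}$ translates, and arbitrary accuracy costs $e^{dg(b)+o(d)}$.

## 6 Conclusions

The following results hold with free centers and unrestricted coefficients.

- A function whose bandwidth is small compared with that of the kernel needs one translate for each volume $\|G\|_1^2$ that it occupies. This holds for both Gaussian and Bessel-Macdonald kernels.

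- For radial functions and every admissible kernel, choosing lines of centers at random is optimal, up to factors that depend only on the accuracy. For Gaussian translates the cost is read from the Laguerre coefficients, and its exponent is explicit for Gaussian targets of any shape.

- For every positive mixture supported in a ball of polynomial radius, and a kernel with polynomial Lipschitz constant, the constant of Girosi and Anzellotti is optimal up to a factor $O(d\log d)$.

- For a symmetric polynomial of degree $O(d)$ times the Gaussian, the cost of arbitrary accuracy is the dimension of a space of derivatives, up to $e^{o(d)}$.

We have not obtained a formula for an arbitrary target. For a general admissible kernel the upper bound of theorem 3.2 counts lines, and we have converted it into a count of translates only in the cases of section 4. We also do not know the exponent in theorem 4.2 for $R>R_2$.

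## A Undoing a Blur

**Lemma A.1** *Let $\chi$ be the characteristic function of a symmetric infinitely divisible law on $R^d$. Let $L\ge1$ be an integer and $0<\varepsilon<1$. There is a real measure $\mu$ with $\|\mu\|_1\le4\cdot8^L\varepsilon^{-2}$, such that $0\le\chi\hat\mu\le1$ everywhere and $\chi\hat\mu\ge1-\varepsilon$ wherever $\chi\ge e^{-L/4}$.*

**Proof:** The function $y=\chi^{1/L}$ is a characteristic function with values in $(0,1]$. Put $J=L+\lceil\log_2(1/\varepsilon)\rceil$, and truncate the binomial series of $y^{-L}$:

$$\hat\mu=\sum_{j=0}^J\binom{L+j-1}j(1-y)^j .$$

Clearly $0\le y^L\hat\mu\le1$. Since $1-y$ is the transform of a measure of total variation at most 2,

$$\|\mu\|_1\le2^J\binom{L+J}J\le2^{L+2J}\le4\cdot8^L\varepsilon^{-2}.$$

Where $\chi\ge e^{-L/4}$ we have $y\ge\frac34$, and there

$$1-y^L\hat\mu\le2^{-J}y^L\sum_{j\ge0}\binom{L+j-1}j2^j(1-y)^j=2^{-J}\Big(\frac y{2y-1}\Big)^L\le2^{L-J}\le\varepsilon .\qquad\square$$

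## B The Spectrum of $U_k$

**Lemma B.1** *Let $d\to\infty$ and $k/d\to x(1+x)$, with $x>0$. If $\limsup\frac1d\log n<g(x)$, then $w_k(n)\to0$.*

**Proof:** The nonzero eigenvalues of $U_k$ are those of the integral operator with kernel $(\theta\cdot\theta')^k$ on the sphere, with its uniform probability measure. Expand

$$z^k=\sum_lp_lC_l(z)$$

in the Gegenbauer polynomials of that sphere, normalized by $C_l(1)=1$. The eigenvalues are $p_l/h_l$, with multiplicity $h_l$, the dimension of the spherical harmonics of degree $l$. In particular the $p_l$ form a probability distribution. The numbers $h_l$ are nondecreasing, and $\log h_l=d\,g(l/d)+O(\log(d+l))$.

Put $\Lambda_l=l(l+d-2)/(d-1)$. The Gegenbauer differential equation gives

$$C_l'(1)=\Lambda_l,\qquad C_l''(1)=\frac{d-1}{d+1}\Lambda_l(\Lambda_l-1).$$

Differentiating the expansion once and twice at $z=1$, we find that $\Lambda_l$ has mean $k$ and variance $2k(k-1)/(d-1)=O(d)$. By Chebyshev's inequality, $l/d\to x$ in probability.

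Choose $x'<x$ with $g(x')>\limsup\frac1d\log n$. Then

$$w_k(n)\le\sum_{l<x'd}p_l+\frac n{h_{\lceil x'd\rceil}}\longrightarrow0 .\qquad\square$$
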